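# Learning Randomized Classifiers in Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic classification, an institution can gain accuracy by publishing a mixture of classifiers and keeping the draw secret. Sample complexity is well understood for deterministic classifiers and for announced draws, but it has remained open whether the best secret mixture can be learned. We prove that in the standard model it cannot, even for halfplanes with Euclidean cost. We then show that a density bound on a single scalar restores learnability. If the value that individuals attach to acceptance has density at most $L$, learnability is characterized by the fat-shattering dimension of their utilities. For base classes of VC dimension $D$ and a bounded number of possible manipulations, the optimal sample complexity is $\tilde\Theta(DL^2/\epsilon^4)$. The same exponents of $L$ and $\epsilon$ are optimal for high-dimensional halfspaces. The institution can also supply the randomness itself, and the guarantees extend to group fairness.

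## 1 Introduction

Decisions about loans, jobs and admissions are often made by classifiers trained on past cases. Applicants who understand these classifiers may change their features to be accepted. Strategic classification [1] studies how to learn in spite of this behavior. For deterministic classifiers, the strategic VC dimension governs learnability [2]. It has been bounded for linear classifiers [2], for manipulation graphs of bounded degree [3], and for geometrically definable classes and costs [4].

Deterministic classifiers are not optimal, however. Suppose the institution publishes a distribution over classifiers and draws from it only after individuals have moved. Braverman and Garg [5] show that such randomization can be necessary for efficiency. Sundaram et al. [2] give a mixture of linear classifiers that is more accurate than every single one, and Geary and Gouk [6] give conditions for this gain in arbitrary classes.

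Whether the best mixture can be learned from data has remained open. The response of an individual depends on the entire mixture, so the error is neither linear nor continuous in the mixing weights. Diana et al. [7] obtain learning guarantees by revealing the draw before individuals respond. This restores linearity but gives up the gain in accuracy. An earlier version of [6] reported that empirical risk minimization over mixtures converges at the deterministic rate. The current version does not list this among its results.

Our approach starts from an idea of Zuo and Khalili [8], who study individual fairness. They show that the jump in a best response disappears in expectation when the threshold is drawn from a density with an upper bound. A general mixture has no single threshold to randomize. For each individual, though, it acts as a random threshold on the *stake*, the value of being accepted. We therefore put the density bound on the stake.

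In this work, we first prove that mixtures of halfplanes are not learnable when all stakes are equal. We then show that, under a density bound on the stakes, a family is learnable exactly when the utilities it induces have finite fat-shattering dimension. The optimal excess error for mixtures of a VC class is of order $(DL^2/n)^{1/4}$, up to logarithms, with no restriction on the number of components. The lower bound holds against every learner. Finally, we give a guarantee for arbitrary populations and an extension to group fairness.

Several tools come from earlier work. The identity between outcomes and derivatives of utilities is Myerson's [9]. Finite differences of an optimal value serve as surrogate losses in structured prediction [10] and in decision-focused learning, where Huang and Gupta [11] obtain upper bounds of the same square-root form as our Theorem 3.2. Heterogeneous responses are used to obtain continuity in [12], and bracketing under a density bound appears in smoothed analysis [13]. We sparsify mixtures as in the margin analysis of boosting [14]. Mixtures under a maximum over perturbations are studied in adversarial learning [15], where the loss is the maximum itself and is continuous in the weights.

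## 2 Notations and Preliminaries

### 2.1 Strategic Classification

An individual is a triple $(x,v,y)$ with features $x\in\mathcal X$, stake $v\in[0,1]$ and label $y\in\{0,1\}$. Moving from $x$ to $z$ has a known cost $c(x,z)\in[0,\infty]$, with $c(x,x)=0$. The standard model has $v=1$ for everyone. Individual stakes, recorded in the training data, follow [2]. In the notation of [8], $v=1/\lambda$.

A *population* is a distribution of $(X,V,Y)$. A cost has *degree* at most $\Delta$ if every $x$ has at most $\Delta$ points $z$ with $c(x,z)\le1$.

### 2.2 Randomized Classifier

A randomized classifier is described by its *acceptance function* $q:\mathcal X\to[0,1]$. For a class $\mathcal H$ of binary classifiers, $\mathcal M(\mathcal H)$ is the family of all mixtures $q(z)=\Pr_{h\sim Q}\{h(z)=1\}$. Individuals know $q$ but not the draw, and move to
$$z_q(x,v)\in\arg\max_z\;\{v\,q(z)-c(x,z)\}.$$
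Ties are broken by any fixed rule.

We consider only acceptance functions for which the maximum is attained. This is automatic for costs of finite degree. It also holds for the halfspace mixtures below, since halfspaces are taken to be closed and their mixtures are upper semicontinuous. We make the usual measurability assumptions.

### 2.3 Outcome and Utility

The *outcome* and the *utility* of an individual are
$$a_q(x,v)=q(z_q(x,v)),\qquad U_q(x,v)=\max_z\;\{v\,q(z)-c(x,z)\}.$$
The outcome is nondecreasing in $v$, and (Lemma A.1)
$$U_q(x,v)=\int_0^v a_q(x,t)\,dt. \tag{1}$$
The misclassification probability is $\operatorname{err}(q)=\mathbb E|a_q(X,V)-Y|$.

### 2.4 Learnability

A learner receives $n$ independent, unmanipulated individuals and outputs an acceptance function $\hat q$. The learner may be randomized, and $\hat q$ need not lie in the benchmark family $\mathcal F$. Its *excess error* is $\mathbb E\operatorname{err}(\hat q)-\inf_{q\in\mathcal F}\operatorname{err}(q)$.

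**Definition 2.1 (Capped stakes).** A population is *$L$-capped* if the conditional law of $V$ given $X$ has a density bounded by $L$. We write $\mathcal E_n(\mathcal F,L)$ for the infimum over learners of the worst excess error over $L$-capped populations.

This definition places no condition on the features or on the labels. Our bounds use the Rademacher complexity of the utilities,
$$\mathfrak R_n(\mathcal F)=\sup_{(x_i,v_i)_{i\le n}}\mathbb E_\xi\sup_{q\in\mathcal F}\frac1n\sum_{i=1}^n\xi_i\,U_q(x_i,v_i),$$
where the $\xi_i$ are independent uniform signs. We write $\hat{\mathbb E}$ for the sample average, and $C,c_0$ for positive absolute constants.

## 3 Learnability of Randomized Classifiers

In this section, we show that mixtures cannot be learned in the standard model. We then give a guarantee under capped stakes and identify the families that become learnable.

Under Euclidean cost and unit stakes, the individuals accepted by one halfplane again form a halfplane. The best deterministic halfplane can therefore be learned from $O(1/\epsilon^2)$ samples. For mixtures, no sample size suffices.

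**Theorem 3.1.** *Let $\mathcal H$ be the halfplanes in $\mathbb R^2$, let $c(x,z)=\|x-z\|_2$, and let all stakes equal $1$. For every $n$ and every learner:*

*(a) There is a population on which a finite mixture has zero error, while $\mathbb E\operatorname{err}(\hat q)\ge0.49$.*

*(b) There is a population with $X$ uniform on $[0,\frac18]\times[0,1]$ on which the excess error relative to $\mathcal M(\mathcal H)$ is at least $1/6$.*

In both proofs, individuals are almost indifferent between two distant responses, and components of tiny weight decide between them. Part (b) shows that a bounded density on the features does not remove this problem. A bounded density on the stakes does.

**Theorem 3.2.** *Let $\mathcal F$ be any family, let the population be $L$-capped, and let $w(x,v,y)\in[-1,1]$. With probability at least $1-\beta$,*
$$\sup_{q\in\mathcal F}\big|\mathbb E[w\,a_q]-\hat{\mathbb E}[w\,a_q]\big|\le4\sqrt{L\,\mathfrak R_n(\mathcal F)}+\sqrt{\frac{2\ln(2/\beta)}{n}}.$$
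*Moreover, minimizing the empirical error over $\mathcal F$ gives $\mathcal E_n(\mathcal F,L)\le4\sqrt{L\,\mathfrak R_n(\mathcal F)}$.*

By (1), averaging the outcome over a short window of stakes gives a difference of two utilities. Utilities are Lipschitz in $q$, and the cap limits the bias caused by averaging. The window appears only in the proof, so the learner does not need to know $L$.

### 3.1 Characterization of Learnable Families

Points $(x_i,v_i)_{i\le m}$ are *$\gamma$-shattered* if there are levels $r_i$ such that, for every $\sigma\in\{\pm1\}^m$, some $q\in\mathcal F$ satisfies $\sigma_i(U_q(x_i,v_i)-r_i)\ge\gamma$ for all $i$. Let $\operatorname{fat}_\gamma(\mathcal F)$ be the supremum of such $m$.

**Theorem 3.3.** *For every cost and every family $\mathcal F$, the following are equivalent:*

*(i) $\mathcal E_n(\mathcal F,L)\to0$ as $n\to\infty$, for every $L\ge1$.*

*(ii) $\operatorname{fat}_\gamma(\mathcal F)<\infty$ for every $\gamma>0$.*

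Mixtures of halfplanes satisfy both conditions, as we show next. By Theorem 3.1, the equivalence fails without the cap.

## 4 Optimal Sample Complexity

In this section, we bound $\mathfrak R_n$ for mixtures and prove that the resulting rate is optimal.

**Theorem 4.1.** *Let $\mathcal F=\mathcal M(\mathcal H)$.*

*(a) If $\mathcal H$ has VC dimension $D\ge1$ and the cost has degree at most $\Delta$, then*
$$\mathfrak R_n(\mathcal F)\le C\sqrt{D/n}\,\ln^2(3n\Delta),\qquad\mathcal E_n(\mathcal F,L)\le C\Big(\frac{DL^2}{n}\Big)^{1/4}\ln(3n\Delta).$$

*(b) If $\mathcal H$ is the class of halfspaces in $\mathbb R^d$ and $c(x,z)=g(\|x-z\|_2)$ for an increasing bijection $g$ of $[0,\infty)$, then*
$$\mathfrak R_n(\mathcal F)\le C\sqrt{d^3/n}\,\ln^2(3nd),\qquad\mathcal E_n(\mathcal F,L)\le C\Big(\frac{d^3L^2}{n}\Big)^{1/4}\ln(3nd).$$

These rates are slower than the usual $n^{-1/2}$ because of the square root in Theorem 3.2. No learner can avoid this loss.

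**Theorem 4.2.** *Let $L\ge2$, $0<\epsilon\le1/64$ and $d\ge4\log_2(L/\epsilon)$. Let $\mathcal H$ be the halfspaces in $\mathbb R^d$, with $c(x,z)=\|x-z\|_2$. Then*
$$\mathcal E_n(\mathcal M(\mathcal H),L)\ge\epsilon\qquad\text{whenever}\qquad n\le\frac{c_0\,d\,L^2}{\epsilon^4\log_2^3(L/\epsilon)}.$$
*This holds even if $V$ is known to be uniform on $[\frac12,\frac12+\frac1L]$ and independent of $X$. The same bound holds for some cost of degree at most $1/\epsilon$.*

Halfspaces have VC dimension $d+1$. Hence, for $D\ge1+4\log_2(L/\epsilon)$ and $\Delta\ge1/\epsilon$, the worst-case sample complexity in the setting of Theorem 4.1(a) is $\tilde\Theta(DL^2/\epsilon^4)$, where the notation hides logarithms of $D,L,\Delta$ and $1/\epsilon$. For halfspaces with Euclidean cost, the two theorems determine the exponents of $L$ and $\epsilon$.

## 5 Extension to Arbitrary Populations

When all stakes equal $1$, the institution can create random stakes itself. It announces a random number $T$ and confirms each acceptance with probability $T$. An individual facing $Tq$ behaves as one with stake $T$ facing $q$.

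For $\eta>0$, let $T$ have the bounded density $1/(\eta t)$ on $[e^{-\eta},1]$. By (1), the overall acceptance probability is
$$\hat Y_q(x)=\mathbb E[T\,a_q(x,T)]=\frac{U_q(x,1)-U_q(x,e^{-\eta})}{\eta}. \tag{2}$$
The error of this procedure is $\operatorname{err}^\eta(q)=\mathbb E|\hat Y_q(X)-Y|$.

> **Algorithm 1: Learning and deploying a mixture with a confirmation lottery**
>
> **Input:** data $(x_i,y_i)_{i\le n}$, family $\mathcal F$, cost $c$, parameter $\eta$.
>
> 1. Choose $\hat q\in\mathcal F$ minimizing $\sum_i|\hat Y_q(x_i)-y_i|$, using (2).
> 2. For each new individual, draw $T$ and announce $(T,\hat q)$.
> 3. Observe the reported features $z$ and accept with probability $T\hat q(z)$.

**Theorem 5.1.** *For every population with unit stakes, Algorithm 1 satisfies*
$$\mathbb E\operatorname{err}^\eta(\hat q)\le\inf_{q\in\mathcal F}\operatorname{err}^\eta(q)+\frac{4\,\mathfrak R_n(\mathcal F)}{\eta}.$$
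*For every $q$,*
$$\operatorname{err}^\eta(q)\le\operatorname{err}(q)+\eta+\mathbb E\big[Y\big(a_q(X,1)-a_q(X,e^{-\eta})\big)\big].$$
*If $c$ is a metric, then $\hat Y_q$ is $(2/\eta)$-Lipschitz and the expected manipulation cost is $(1+2/\eta)$-Lipschitz with respect to $c$.*

The last expectation is the acceptance that qualified individuals lose when the prize shrinks slightly. Algorithm 1 thus competes with every mixture whose accuracy does not depend on near-indifference. Theorem 3.1 shows that some restriction of this kind is necessary. The Lipschitz bounds are the two notions of individual fairness studied in [8], and here they hold for every mixture.

## 6 Extension to Group Fairness

Diana et al. [7] learn minimax fair mixtures from classes of finite strategic VC dimension when the draw is announced. By Theorem 3.1, that assumption is insufficient for secret draws, even with one group. Capped stakes give a statistical guarantee.

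Consider $K$ groups, each with its own cost, an $L$-capped population and $n$ samples. Let $\mathfrak R_n$ be the largest of their Rademacher complexities, and put
$$\epsilon_n=4\sqrt{L\mathfrak R_n}+\sqrt{2\ln(4K/\beta)/n}.$$
The *parity gap* of $q$ is the largest difference between two groups' acceptance rates.

**Theorem 6.1.** *Let $q^*\in\mathcal F$ have parity gap at most $\Omega$. Let $\hat q$ minimize the largest empirical group error among members of $\mathcal F$ with empirical parity gap at most $\Omega+2\epsilon_n$. With probability at least $1-\beta$, this problem is feasible, $\hat q$ has parity gap at most $\Omega+4\epsilon_n$, and its largest group error exceeds that of $q^*$ by at most $2\epsilon_n$.*

Taking $\Omega=1$ gives minimax group fairness with no parity constraint.

## 7 Conclusion

We determine when the best secret mixture can be learned in strategic classification. With equal stakes it cannot be learned even for halfplanes. With a density bound on the stakes, learnability is decided by the individuals' utilities, and the optimal rate for mixtures of VC classes under bounded-degree costs is $n^{-1/4}$ up to logarithms.

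## 8 Limitations

Our results are statistical. We give no efficient algorithm for the empirical problems, and we report no experiments. For halfspaces with Euclidean cost, the dependence on dimension lies between $d$ and $d^3$, and faster rates may hold in fixed dimension. Theorem 4.2 uses labels that vary rapidly with the stake, so more regular populations may be easier. The cost must be known. Outside Section 5, the stakes must be observed in training or sampled from a known law given $(X,Y)$.

## A Proofs

We use symmetrization, the contraction lemma, and the lemmas of Sauer, Massart, Hoeffding and McDiarmid in their standard forms [16]. If an empirical minimum is not attained, an approximate minimizer adds only its tolerance to the bound.

### A.1 Auxiliary Lemmas

**Lemma A.1 (after [9]).** *The outcome $a_q(x,v)$ is nondecreasing in $v$, and (1) holds.*

*Proof.* Fix $q$ and $x$. An individual with one stake can copy the response of an individual with another. For $v<v'$, this gives
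$$(v'-v)\,a_q(x,v)\le U_q(x,v')-U_q(x,v)\le(v'-v)\,a_q(x,v').$$
Monotonicity follows. Summing over finer and finer partitions of $[0,v]$, and using $U_q(x,0)=0$, gives (1). ∎

**Lemma A.2.** *For $i\in[m]$, fix a law $\mu_i$ of $(X,V)$ and a binary function $\psi_i(x,v)$. For $\sigma\in\{\pm1\}^m$, let $P_\sigma$ draw $I$ uniformly from $[m]$ and then $(X,V)\sim\mu_I$. Let $Y=\psi_I(X,V)$ if $\sigma_I=1$, and $Y=1-\psi_I(X,V)$ otherwise.*

*Suppose that every acceptance function has error at least $\frac12-G$ given $I=i$, for all $i$ and $\sigma$. Then, for uniformly random $\sigma$, every learner has expected error at least $\frac12-Gn/m$. One can always take $G=\frac12$.*

*Proof.* Condition on the indices of the training sample. If $i$ is not among them, then $\sigma_i$ is independent of $\hat q$. Flipping $\sigma_i$ changes the error given $I=i$ from $e$ to $1-e$, so its mean is $\frac12$. At most $n$ other indices remain, and each has conditional error at least $\frac12-G$. ∎

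### A.2 Proof for Theorem 3.1

In both parts, take $m=50n$ and $\psi_i\equiv1$. By Lemma A.2, the learner's expected error, averaged over $\sigma$, is at least $0.49$.

**Part (a).** Let $\theta=1/(m+1)$, and let $e_j$ be the unit vector at angle $j\theta/m$, for $j=0,\dots,m$. Choose $\rho\in(0,1)$ with $(1+2\rho)\cos(\theta/m)\le1$. Put
$$h_j=\{z:\langle z,e_j\rangle\le1\},\qquad x_i=(2+\rho)e_i.$$
Let $\mu_i$ be the point mass at $(x_i,1)$. Let $q$ be the uniform mixture of $h_0$ and all $h_j$ with $\sigma_j=-1$.

The distance from any $x_i$ to any $h_j$ is at least $2\cos\theta-1\ge1-\theta^2>1-\theta$. In particular, $q(x_i)=0$. A point with $0<q(z)<1$ has $q(z)\le1-\theta$, so moving there gives negative utility.

If $\sigma_i=-1$, a point with $q(z)=1$ lies in $h_i$ and costs at least $1+\rho$. The individual stays, with outcome $0$.

If $\sigma_i=1$, the point $(1+2\rho)e_i$ lies in every $h_j$ with $j\ne i$ and costs $1-\rho$. It gives positive utility, so every best response has outcome $1$.

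Thus $q$ has zero error on $P_\sigma$, for every $\sigma$, which proves (a).

**Part (b).** Let $\mu_i$ have unit stake and features uniform on the strip $[0,\frac18]\times[\frac{i-1}m,\frac im]$. Fix $\sigma$, and let $k$ be its number of positive entries. Writing $z=(s',u')$, define the halfplanes
$$A_i=\{8(s'-\tfrac12)\ge\tfrac{i-1}m-u'\},\qquad B_i=\{8(s'-\tfrac12)\ge u'-\tfrac im\}.$$
They are disjoint from the rectangle. If $u\in[0,1]$ is not a multiple of $1/m$, the point $(\frac12,u)$ lies in both when $u\in(\frac{i-1}m,\frac im)$, and in exactly one otherwise.

For small $\kappa>0$, let $q_\kappa$ consist of:

- the halfplanes $\{s'\ge t\}$, with density $1$ on $t\in[0,\frac18]$;
- $\{s'\ge\frac12\}$, with mass $\frac38-\kappa(k+\frac12)$;
- $A_i$ and $B_i$, with mass $\kappa$ each, for every $i$ with $\sigma_i=1$;
- $\{s'\ge2\}$, with the remaining mass.

Fix $x=(s,u)$ in the interior of strip $i$. Only the closed unit ball around $x$ matters. On this ball, $|q_\kappa-q_0|\le2m\kappa$, where
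$$q_0(z)=\min\{\max(s',0),\tfrac18\}+\tfrac38\,\mathbf 1[s'\ge\tfrac12].$$
We have $q_0(z)-\|z-x\|_2\le s$, with equality exactly on the segment $[s,\frac18]\times\{u\}$ and at $(\frac12,u)$.

Choose an open neighborhood $N_1\subset\{s'<\frac12\}$ of the segment that meets no $A_j$ or $B_j$. Choose an open disc $N_2$ of radius below $\frac18$ around $(\frac12,u)$ that meets none of their boundaries. By upper semicontinuity, the maximum of $q_0(z)-\|z-x\|_2$ on the rest of the ball is below $s$. Staying gives utility $s$, so for small $\kappa$ every best response lies in $N_1\cup N_2$. There are three cases.

- In $N_1$, the utility is at most $s$, and $q_\kappa\le\frac18$.
- In $N_2\cap\{s'<\frac12\}$, the utility is at most $s-\frac14+2m\kappa<s$.
- In $N_2\cap\{s'\ge\frac12\}$, we have $q_\kappa=\frac12+\sigma_i\kappa/2$, and the largest utility is $s+\sigma_i\kappa/2$.

For small $\kappa$, the outcome therefore exceeds $\frac12$ if $\sigma_i=1$ and is at most $\frac18$ otherwise. The reverse Fatou lemma gives
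$$\inf_{q\in\mathcal M(\mathcal H)}\operatorname{err}(q)\le\frac{k}{2m}+\frac{m-k}{8m}.$$
The right side has mean $5/16$ over $\sigma$, and $0.49-5/16>1/6$. ∎

### A.3 Proof for Theorem 3.2

Extend $a_q(x,\cdot)$ by $0$ below $0$ and by $1$ above $1$. For $\eta>0$, define
$$a_q^-(x,v)=\frac1\eta\int_{v-\eta}^va_q(x,t)\,dt,\qquad a_q^+(x,v)=a_q^-(x,v+\eta).$$
By monotonicity, $a_q^-\le a_q\le a_q^+$. The function $a_q^-(x,\cdot)$ equals $0$ far to the left and $1$ far to the right, so $\int_{\mathbb R}(a_q^+-a_q^-)\,dv=\eta$ for each $x$. The cap then gives
$$\mathbb E[a_q^+-a_q^-]\le L\eta. \tag{3}$$

Let $\phi_q=w\,a_q^-$ where $w\ge0$, and $\phi_q=w\,a_q^+$ elsewhere. Then $\phi_q\le w\,a_q$ pointwise, and (3) gives $\mathbb E[w\,a_q-\phi_q]\le L\eta$. Hence
$$(\mathbb E-\hat{\mathbb E})[w\,a_q]\le L\eta+(\mathbb E-\hat{\mathbb E})[\phi_q].$$

By (1), at each sample point,
$$\phi_q=\frac w\eta\big(U_q(x,v')-U_q(x,v'')\big)+b,$$
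where $v',v''\in[0,1]$ and $b$ depend on the point but not on $q$. By subadditivity and contraction, $\{\phi_q\}$ has Rademacher complexity at most $2\mathfrak R_n/\eta$. Symmetrization yields
$$\mathbb E\sup_q\,(\mathbb E-\hat{\mathbb E})[w\,a_q]\le\inf_{\eta>0}\Big(L\eta+\frac{4\mathfrak R_n}\eta\Big)=4\sqrt{L\mathfrak R_n}. \tag{4}$$
Changing one sample changes this supremum by at most $2/n$. McDiarmid's inequality, applied to $w$ and to $-w$, proves the first claim.

For the second claim, note that $|a-y|=y+(1-2y)a$, and take $w=1-2y$. For the empirical minimizer $\hat q$ and any fixed $q\in\mathcal F$,
$$\operatorname{err}(\hat q)-\operatorname{err}(q)\le(\mathbb E-\hat{\mathbb E})[w\,a_{\hat q}]-(\mathbb E-\hat{\mathbb E})[w\,a_q].$$
The last term has mean zero, and (4) bounds the mean of the first. ∎

### A.4 Proof for Theorem 3.3

**(ii) implies (i).** Mendelson and Vershynin [17] show that a $[0,1]$-valued class has, under any probability measure, an $L_2$ cover at scale $\delta\in(0,1)$ of size at most $N_\delta=(2/\delta)^{C\operatorname{fat}_{c_0\delta}}$. Massart's lemma gives $\mathfrak R_n\le\delta+\sqrt{2\ln N_\delta/n}$ for every $\delta$. Thus $\mathfrak R_n\to0$, and Theorem 3.2 applies.

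**(i) implies (ii).** Suppose $\operatorname{fat}_\gamma=\infty$. For any $m$, take $\gamma$-shattered points $(x_i,v_i)_{i\le m}$, with levels $r_i$ and witnesses $q_\sigma$. Since $0\le U_q(x_i,v_i)\le v_i$, we have $v_i\ge2\gamma$.

Let $\mu_i$ set $X=x_i$ and draw $V$ uniformly from $[0,v_i]$, and let $\psi_i\equiv1$. Given $X$, the stake is a mixture of these uniform laws, so $P_\sigma$ is $\frac1{2\gamma}$-capped. By (1), the error of $q_\sigma$ given $I=i$ is
$$\frac12-\sigma_i\Big(\frac{U_{q_\sigma}(x_i,v_i)}{v_i}-\frac12\Big)\le\frac12-\gamma-\sigma_i\Big(\frac{r_i}{v_i}-\frac12\Big).$$
Its mean over $\sigma$ is at most $\frac12-\gamma$. Lemma A.2 gives $\mathcal E_n(\mathcal F,\frac1{2\gamma})\ge\gamma-\frac n{2m}$. Since $m$ is arbitrary, (i) fails. ∎

### A.5 Proof for Theorem 4.1

By Theorem 3.2, it suffices to bound $\mathfrak R_n$. Fix $(x_i,v_i)_{i\le n}$, and let $N(\delta)$ be the $\ell_\infty$ covering number of the vectors $(U_q(x_i,v_i))_{i\le n}$.

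Dudley's bound, in the form of [18], states that their Rademacher complexity is at most $4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\ln N(\delta)}\,d\delta$ for every $\alpha\in(0,1]$. Consequently, if $\ln N(\delta)\le A/\delta^2$ on $[n^{-1/2},1]$ for every choice of points, then
$$\mathfrak R_n\le\frac{4+6\sqrt A\,\ln n}{\sqrt n}. \tag{5}$$
Points of cost above $1$ are never optimal, so
$$|U_q(x,v)-U_{q'}(x,v)|\le\sup_{z:\,c(x,z)\le1}|q(z)-q'(z)|. \tag{6}$$

**Part (a).** Let $Z$ be the set of at most $n\Delta$ points within cost $1$ of some $x_i$. Draw $k=\lceil\delta^{-2}\ln(3n\Delta)\rceil$ classifiers independently from the mixture defining $q$. By Hoeffding's inequality and a union bound, their average is within $\delta$ of $q$ on all of $Z$ with positive probability.

By Sauer's lemma, such averages have at most $(n\Delta+1)^{Dk}$ restrictions to $Z$. By (6), we may take $A=2D\ln^2(3n\Delta)$ in (5).

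**Part (b).** Parametrize the halfspace $\{z:\langle\omega,z\rangle\ge b\}$ by $(\omega,b)$. The sets $\{(\omega,b):\langle\omega,z\rangle\ge b\}$, indexed by $z$, have VC dimension at most $d+1$.

For a set system of VC dimension $D'$, every probability measure is approximated to within $\delta$, uniformly over the sets, by the empirical measure of some $\lceil CD'/\delta^2\rceil$ points [19]. So every $q$ is uniformly within $\delta$ of an average $q'$ of $k=\lceil Cd/\delta^2\rceil$ halfspaces $(\omega_j,b_j)$. It remains to cover the utilities of these averages.

Fix $x$. For $S\subseteq[k]$ with $|S|\le d$, let $W_S$ have rows $\omega_j$ for $j\in S$, and let $G_S=\det(W_SW_S^\top)$. If $G_S>0$, put
$$z_S=x+W_S^\top(W_SW_S^\top)^{-1}(b_S-W_Sx).$$
Also put $G_\emptyset=1$ and $z_\emptyset=x$.

Some $z_S$ is a best response to $q'$. To see this, take any best response and intersect the halfspaces that contain it. The point $z$ of this polyhedron nearest to $x$ is at least as good. By the optimality conditions, $z-x$ lies in the span of the normals of the active constraints. If $S$ indexes a basis chosen from these normals, then $z=z_S$.

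For each $x=x_i$ and each $S$, consider
$$G_S,\qquad G_S\big(\langle\omega_j,z_S\rangle-b_j\big),\qquad G_S^2\big(\|z_S-x\|_2^2-g^{-1}(t\delta)^2\big),$$
for $j\in[k]$ and $t=0,\dots,\lceil1/\delta\rceil$. By the adjugate formula, these extend to polynomials of degree at most $4d$ in the $p=k(d+1)$ parameters. There are at most $n(k+1)^d(k+\lceil1/\delta\rceil+2)$ of them.

Their signs determine which $z_S$ exist and each value $q'(z_S)$. They also determine the cost of $z_S$ to within $\delta$, or certify that it exceeds $1$. Two averages with the same signs therefore have utilities within $\delta$ at every $(x_i,v_i)$.

By Warren's theorem, in the form of [20], any $P\ge p$ polynomials of degree at most $4d$ in $p$ variables have at most $(32edP/p)^p$ sign patterns in $\{-,0,+\}^P$. We may repeat polynomials to ensure $P\ge p$. For $\frac12n^{-1/2}\le\delta\le1$, this gives
$$\ln N(2\delta)\le Ckd\big(\ln n+d\ln(k+1)\big)\le Cd^3\delta^{-2}\ln(3nd).$$
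Now apply (5). ∎

### A.6 Proof for Theorem 4.2

Each individual will be able to move left or right along one coordinate. The two directions give almost equal utilities but noticeably different outcomes. A small perturbation of the mixture selects the direction separately at each of many locations.

**Parameters.** Put
$$J=\Big\lfloor\frac1{64\epsilon}\Big\rfloor,\qquad\gamma=\frac1{16J},\qquad\tau=\frac1{2LJ}.$$
Let $r\ge0$ be the largest integer with $\Lambda:=(r+1)2^{r/2}\le LJ^2$. Then $r+2\le4\log_2(L/\epsilon)\le d$, and maximality gives $2^r>L^2J^4/(2(r+2)^2)$. Let $B=\lfloor\frac{d-1}{r+1}\rfloor\ge\frac d{2(r+2)}$ and
$$m=B2^r\ge\frac{dL^2J^4}{4(r+2)^3}. \tag{7}$$

**Populations.** Write points of $\mathbb R^d$ as $(s,\zeta)\in\mathbb R\times\mathbb R^{d-1}$, and reserve $B$ blocks of $r+1$ coordinates of $\zeta$. For an index $i=(b,u)\in[B]\times\{0,1\}^r$, let $\bar u_i$ equal $(u,1)$ in block $b$ and zero elsewhere. Put $x_i=(0,\Gamma\bar u_i)$, where $\Gamma$ is chosen below.

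Under $\mu_i$, let $X=x_i$ and let $V$ be uniform on $[\frac12,\frac12+\frac1L]$. Let $v_j=\frac12+j\tau$ for $0\le j\le2J$, and let $I_j=(v_{j-1},v_j)$ for $j\ge1$.

Call an integer *favored* at $i$ if it is even and $\sigma_i=1$, or odd and $\sigma_i=-1$. For $V\in I_j$, set $Y=1$ exactly when $j$ is favored. These populations are $L$-capped and have the form required by Lemma A.2.

**Error of the learner.** For any acceptance function, let $\bar a_j$ be the mean outcome at $x_i$ over stakes in $I_j$. The error given $I=i$ is
$$\frac12+\frac{\sigma_i}{2J}\sum_{l=1}^J(\bar a_{2l-1}-\bar a_{2l}). \tag{8}$$
By Lemma A.1, $0\le\bar a_1\le\dots\le\bar a_{2J}\le1$, so the sum has absolute value at most $1$. Lemma A.2 applies with $G=\frac1{2J}=8\gamma$. Every learner thus has mean error at least $\frac12-8\gamma n/m$.

**Base part of the mixture.** For $0\le j\le2J$, put
$$p_j=\frac18+j\gamma,\qquad t_j=\frac1{32}+\frac{j\gamma}2+\frac{j^2\gamma\tau}2.$$
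Both sequences increase, with $p_j\le\frac14$ and $t_j\le\frac18$. Set $p_{-1}=p_{-2}=0$. Give mass $p_j-p_{j-2}$ to $\{s\ge t_j\}$ for even $j$, and to $\{s\le-t_j\}$ for odd $j$. The total mass is at most $\frac12$.

This part contributes either $0$ or some $p_j$ at each point. The cheapest way to obtain $p_j$ from $x_i$ is to move to $s=(-1)^jt_j$ without changing $\zeta$. Call this move *option $j$*. Completing the square gives
$$vp_j-t_j=\varphi(v)-\frac{\gamma(v-v_j)^2}{2\tau},\qquad\varphi(v)=\frac v8-\frac1{32}+\frac{\gamma(v-\frac12)^2}{2\tau}. \tag{9}$$
For $v\ge\frac12$, we have $\varphi(v)\ge\frac1{32}$.

**Perturbation.** Fix a block $b$. By Parseval's identity and Cauchy–Schwarz, the Fourier coefficients of $u\mapsto\sigma_{(b,u)}$ have $\ell_1$ norm at most $2^{r/2}$. Each character satisfies
$$(-1)^{\sum_{l\in S}u_l}=\sum_{k=0}^r(-1)^k\,\mathbf 1\Big[\sum_{l\in S}u_l=k\Big].$$
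Hence there is a finite expansion over integer vectors $\omega\in\mathbb Z^{r+1}$,
$$\sigma_{(b,u)}=\sum_\omega\lambda_\omega\,\mathbf 1[\langle\omega,(u,1)\rangle=0],\qquad\sum_\omega|\lambda_\omega|\le\Lambda.$$
Let $\nu_b^\pm$ give mass $\max(\pm\lambda_\omega,0)/\Lambda$ to $\omega$. Put the remaining probability on $(0,\dots,0,1)$, which is orthogonal to no $(u,1)$.

Let $\nu^\pm$ be the product of these laws over the blocks, and put $\pi_i^\pm=\nu^\pm\{\omega:\langle\omega,\bar u_i\rangle=0\}$. Then
$$\pi_i^+-\pi_i^-=\sigma_i/\Lambda. \tag{10}$$
For each sign, add total mass $\frac14$ on the halfspaces
$$\Big\{\pm s\ge\frac{t_0}2+\frac2\Gamma\langle\omega,\zeta\rangle\Big\},\qquad\omega\sim\nu^\pm.$$
Put all remaining mass on $\{s\ge2\}$, and call the resulting mixture $q_\sigma$. Choose $\Gamma$ so large that $2\|\omega\|_2/\Gamma\le t_0/4$ for each of the finitely many $\omega$ that can occur.

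**Best responses.** Only the unit ball around $x_i$ matters. On this ball, the right side of each perturbing inequality is within $t_0/4$ of $t_0/2+2\langle\omega,\bar u_i\rangle$.

If the integer $\langle\omega,\bar u_i\rangle$ is nonzero, the halfspace contains the whole ball or misses it. If it is zero, the halfspace contains the points of the ball with $\pm s\ge t_0$ and misses those with $\pm s\le0$.

So, for some constant $K_i$, the perturbation contributes $K_i+\pi_i^\pm/4$ wherever $\pm s\ge t_0$. Throughout the ball, it contributes at most $K_i'=K_i+\max(\pi_i^+,\pi_i^-)/4$. By (10), favored options receive $K_i'$ and the other options receive $K_i'-\frac1{4\Lambda}$.

Let $v\in I_j$, and subtract $vK_i'$ from all utilities. By (9):

- The best favored option is the favored one of $j-1$ and $j$. It gives at least $\varphi(v)-\gamma\tau/2=\varphi(v)-\frac1{64LJ^2}>0$.
- Every unfavored option gives at most $\varphi(v)-\frac v{4\Lambda}\le\varphi(v)-\frac1{8LJ^2}$.
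- Every point with base contribution $0$ gives at most $0$.

Any other point of the ball has the same acceptance probability as some option and a higher cost. The individual therefore takes the best favored option, and the outcome is $K_i'+p_{j-1}+\gamma Y$.

**Conclusion.** In (8), each difference $\bar a_{2l-1}-\bar a_{2l}$ now equals $-2\gamma$ if $\sigma_i=1$, and $0$ otherwise. The error of $q_\sigma$, averaged over $\sigma$, is thus $\frac12-\frac\gamma2$. For $n\le m/32$, every learner has mean excess error at least
$$\frac\gamma2-\frac{8\gamma n}m\ge\frac\gamma4=\frac1{64J}\ge\epsilon.$$
Together with (7) and $J\ge\frac1{128\epsilon}$, this proves the bound for Euclidean cost.

For the last statement, keep the costs of staying and of the $2J+1$ options at each $x_i$, and make all other costs infinite. The degree is $2J+2\le1/\epsilon$. The best responses to $q_\sigma$ are unchanged, and the bound on the learner's error holds for every cost. ∎

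### A.7 Proof for Theorem 5.1

The loss is $y+(1-2y)\hat Y_q(x)$. By (2), this class of losses has Rademacher complexity at most $2\mathfrak R_n/\eta$. Symmetrization bounds the expected excess loss of the empirical minimizer by $4\mathfrak R_n/\eta$.

Since $e^{-\eta}\le T\le1$ and the outcome is monotone,
$$a_q(x,e^{-\eta})-\eta\le e^{-\eta}a_q(x,e^{-\eta})\le\hat Y_q(x)\le a_q(x,1).$$
Using the upper bound when $Y=0$ and the lower bound when $Y=1$ proves the second claim.

If $c$ is a metric, the triangle inequality gives $|U_q(x,t)-U_q(x',t)|\le c(x,x')$ for every $t$. By (2), $\hat Y_q$ is $(2/\eta)$-Lipschitz. The cost paid at stake $t$ is $t\,a_q(x,t)-U_q(x,t)$. Its expectation is $\hat Y_q(x)-\mathbb E\,U_q(x,T)$, which is $(1+2/\eta)$-Lipschitz. ∎

### A.8 Proof for Theorem 6.1

Apply Theorem 3.2 in each group with $w=1$ and with $w=1-2y$, each time with failure probability $\beta/(2K)$. The error differs from $\mathbb E[(1-2Y)a_q]$ by $\mathbb EY$. Adding the term $y$ leaves (4) unchanged, since its deviation has mean zero, and the loss lies in $[0,1]$. The same McDiarmid bound therefore holds for the error itself.

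With probability at least $1-\beta$, all empirical group errors and acceptance rates are then within $\epsilon_n$ of their true values, uniformly over $\mathcal F$. On this event, $q^*$ is feasible, and every feasible classifier has parity gap at most $\Omega+4\epsilon_n$. The largest empirical group error of $\hat q$ is at most that of $q^*$, so its largest true group error exceeds that of $q^*$ by at most $2\epsilon_n$. ∎
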